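# Convergent Elo under Arbitrary Matchmaking: Stability and a Sharp Connectivity Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent Elo (CElo) lowers each participant's gain as that participant plays more matches. It is known to converge almost surely when pairs are drawn i.i.d. and all gains decay with one exponent $\alpha\in(1/2,1]$. We remove these restrictions. Under Bradley–Terry outcomes, we prove that the ratings stay bounded for **every** matchmaking rule, including an adaptive adversary, and for arbitrary positive, participant-specific decay exponents. They converge to the true strengths, up to a finite offset, whenever an explicit series computed from the realised schedule and gains diverges. For $N\ge4$ participants, the exponent $\lfloor N/2\rfloor$ in this series is optimal over our class of gains. For gains with exponent $\alpha$, it suffices that the first $n$ matches connect the population on the order of $n^\alpha$ times, for infinitely many $n$. For $N\ge4$, no smaller power suffices. The theorem also covers misspecified outcomes under i.i.d. matchmaking, so it contains the known result. We further obtain almost-sure rates for the unrecentred ratings.

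## 1 Introduction

### 1.1 Motivation and Paper Outline

Evaluation platforms rarely draw pairs from a fixed distribution. They favour close contests, promote some models and leave others idle. The schedule then depends on the errors in the ratings, and the participants' match counts can differ by orders of magnitude.

The convergence theorem for CElo (Anonymous, 2026, Theorem 1) excludes these settings. Its proof needs a fixed population loss and square-summable gains. To control the common offset, it also needs each match count to follow a linear trend closely. We give a different argument that needs none of these properties.

Section 2 sets out the model, Section 3 states the convergence results, and Section 4 addresses their sharpness. Appendix A contains all proofs.

### 1.2 Bradley–Terry and CElo

Let $V=\{1,\dots,N\}$ with $N\ge2$, and let $F(u)=1/(1+e^{-u})$. For an oriented pair $e=(i,j)$, put $m_e=\hat e_i-\hat e_j$. Match $n$ consists of a pair $E_n$ and the score $Y_n\in[0,1]$ of its first member. In the Bradley–Terry (BT) model with strengths $\theta$, the mean score on $e$ is $F(m_e^\top\theta)$.

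From any $R_0\in\mathbb R^N$, CElo runs

$$R_{n+1}=R_n+\operatorname{diag}(\lambda_{n,1},\dots,\lambda_{n,N})\,U_{n+1},\qquad U_{n+1}=\big(Y_{n+1}-F(m_{E_{n+1}}^\top R_n)\big)m_{E_{n+1}}.\tag{1}$$

Write $\nu_i(n)$ for the number of matches played by $i$ up to time $n$. *Power-law gains* are

$$\lambda_{n,i}=c_i\,(a_i+\nu_i(n))^{-\alpha_i},\qquad a_i,c_i,\alpha_i>0.\tag{2}$$

### 1.3 Related Work

**Pairwise rating.** The closest result is that of Anonymous (2026). It assumes (2) with a common exponent in $(1/2,1]$, fixed mean scores in $(0,1)$, and i.i.d. pairs from a law $q$ with connected support. It concludes that $R_n\to z_q^*+C_\infty\mathbf 1$, where $z_q^*$ is the centred minimiser of the expected log-loss $\mathcal L_q$. Olesker-Taylor & Zanetti (2024) analyse projected, time-averaged Elo under exogenous pairing. Tang et al. (2025) give regret bounds for arbitrary schedules, which concern prediction loss. Nozawa (2026) treats a rating-based matching rule at fixed gain. Like that work, we use the fact that only matches across a cut transfer anything between its two sides.

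**Asynchronous stochastic approximation.** The local-clock theory of Borkar (1998) and Yu et al. (2026) assumes square-summable gains and positive update frequencies. In the synchronous setting, it is well known that light-tailed noise permits slower decay (Benaïm, 1999). Gąsieniec et al. (2026) analyse local-counter gains for noisy averaging under a random scheduler.

**Consensus.** The rating errors follow a noisy, nonlinear consensus recursion. Without noise, Hendrickx & Tsitsiklis (2013) prove convergence when reciprocal influences have bounded ratio. Martin & Girard (2013) let this ratio $r$ diverge, provided $\sum_p r(t_p)^{-\lfloor N/2\rfloor}=\infty$ along suitable times $t_p$. The exponent $\lfloor N/2\rfloor$, and the idea that a gap propagates to the nearer end of the population, are already in their work. We allow noise and place no hypothesis on the ratio of two participants' gains. We rely instead on monotonicity of the inverse gains, whose analogue for Markov chains is used by Dembo et al. (2017) and Moumeni (2024). Our passage from truncated energies to decay of oscillation follows the pattern of De Giorgi (1957).

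### 1.4 Contributions

**Stability for every schedule.** The ratings are bounded, and the largest and smallest signed errors converge. This requires no connectivity, balance between participants or square-summability (Theorem 1(i)).

**An observable convergence criterion.** One series condition gives convergence of the full rating vector (Theorem 1(ii)). We derive exploration guarantees and rates (Corollaries 1 and 2).

**Counterexamples.** For every $N\ge4$, deterministic schedules show that neither the exponent in the series nor the threshold $n^\alpha$ can be improved (Theorem 2).

## 2 Model and Assumptions

Let $(\mathcal F_n)$ be a filtration to which the matches are adapted. Call $w_i(n)=1/\lambda_{n,i}$ the *weight* of $i$.

**A1 (gains).** Each $w_i(n)$ is nondecreasing in $n$, and for some $\kappa\in(0,1]$,

$$\kappa(1+\nu_i(n))^{\kappa}\le w_i(n)\le\kappa^{-1}(1+\nu_i(n))^{1/\kappa}.$$

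**A2 (target).** There is a fixed $z\in\mathbb R^N$ such that, for all $n$,

$$\mathbb E\big[(Y_{n+1}-F(m_{E_{n+1}}^\top z))\,m_{E_{n+1}}\mid\mathcal F_n\big]=0.$$

All power-law gains satisfy A1, which also allows stepwise and data-dependent gains. A2 holds in both of the following cases.

- **BT outcomes, arbitrary matchmaking.** If $\mathbb E[Y_{n+1}\mid\mathcal F_n,E_{n+1}]=F(m_{E_{n+1}}^\top\theta)$, take $z=\theta$.
- **Misspecified outcomes.** In the model of Anonymous (2026), the expectation in A2 is $-\nabla\mathcal L_q(z)$, so take $z=z_q^*$. The matchmaker may also switch adaptively among laws whose losses share a minimiser.

**Rounds.** A block of consecutive matches is *connected* if its pairs form a connected graph on $V$. Cut the schedule greedily into shortest connected blocks, called *rounds*. Let $\rho(n)$ count the rounds completed by time $n$. Equivalently, $\rho(n)$ is the largest number of disjoint connected blocks among the first $n$ matches.

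By A1, $\max_iw_i(n)\to\infty$. For all sufficiently large $k$, define

$$t_k=\max\{n:\max_iw_i(n)\le2^k\},\qquad \delta_k=2^{-k}\rho(t_k).$$

Throughout, $\ell=\lfloor N/2\rfloor$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

## 3 Convergence Theory

### 3.1 Almost-sure stability and convergence

**Theorem 1.** *Under A1 and A2, the following hold almost surely.*

*(i) The sequence $(R_n)$ is bounded, and both $\max_i(R_{n,i}-z_i)$ and $\min_i(R_{n,i}-z_i)$ converge.*

*(ii) On the event*

$$\sum_k\delta_k^{\lfloor N/2\rfloor}=\infty,\tag{3}$$

*there is a finite $C_\infty$ such that $R_n\to z+C_\infty\mathbf 1$.*

Thus, under BT outcomes, no matchmaker can exploit unequal gains to inflate the ratings without bound.

**Proof idea.** We maximise the weighted excess of the errors above a level over all sets of participants, after subtracting a penalty. The penalty forces every nearly optimal set to lie strictly above its complement, whatever the ratios of the weights. Matches inside such a set cancel, and matches across it have enough restoring drift to absorb the noise. This yields a maximum principle and a bound on the flow across each level. An induction over widely separated match counts gives (i). Each round forces flow across some gap, which gives (ii).

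### 3.2 Power-law gains and exploration

**Corollary 1.** *Assume A2 and (2), with $\alpha:=\max_i\alpha_i\le1$. Then $R_n\to z+C_\infty\mathbf 1$ almost surely on the event*

$$\sum_n\frac1n\Big(\frac{\rho(n)}{n^\alpha}\Big)^{\ell}=\infty.$$

*This event contains $\{\limsup_n\rho(n)/n^\alpha>0\}$. It has probability one if, for some $\varepsilon>0$, all $n\ge1$ and all nonempty $S\subsetneq V$,*

$$\mathbb P(E_n\text{ has exactly one member in }S\mid\mathcal F_{n-1})\ge\varepsilon n^{\alpha-1}.\tag{4}$$

I.i.d. matchmaking with connected support satisfies (4). This recovers Theorem 1 of Anonymous (2026) and extends it to unequal exponents anywhere in $(0,1]$. Under BT outcomes with $\alpha<1$, an adversary may choose all but a vanishing fraction of the pairs.

### 3.3 Rates for the unrecentred ratings

**Corollary 2.** *Assume A2 and (2) with a common exponent $\alpha$, and let $\alpha<\beta\le1$. Almost surely on the event $\liminf_n(\rho(2n)-\rho(n))/n^\beta>0$,*

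$$\|R_n-z-C_\infty\mathbf 1\|_\infty=O\Big(n^{-\alpha\beta/2}\sqrt{\log n}\,\big(1+(1-\beta)\log n\big)\Big).$$

*In particular, i.i.d. matchmaking with connected support gives $O(\sqrt{n^{-\alpha}\log n})$ for every $\alpha\in(0,1)$.*

## 4 Sharpness of the Criterion

Up to constants, $\sum_k\delta_k$ is the sum, over rounds, of the smallest gain at the end of the round. The Robbins–Monro condition suggests that divergence of this sum should be enough for consistency. For $N\ge4$ it is not.

**Theorem 2.** *Let $N\ge4$, $0<\alpha\le1$ and $R_0=0$. Let outcomes be independent BT wins and losses, with $\theta_i=0$ for $i\le\ell$ and $\theta_i=-1$ for $i>\ell$. In each case below, there are a deterministic schedule and deterministic gains with the stated properties for which*

$$\mathbb P\big(\lim_n\operatorname{osc}(R_n-\theta)\ge\tfrac12\big)\ge\tfrac12.$$

*(a) Given $0<\beta<\alpha$: the gains are $(a+\nu_i(n))^{-\alpha}$ for some $a$, and $\liminf_n\rho(n)/n^\beta>0$.*

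*(b) Given a nondecreasing $f\ge0$ with $\limsup_{\delta\downarrow0}f(\delta)/\delta^{\ell}=\infty$: the gains satisfy A1, each is a function of its owner's match count, and $\sum_kf(\delta_k)=\infty$.*

*(c) Given a nondecreasing $f\ge0$ with $\limsup_{\delta\downarrow0}f(\delta)/\delta^{\ell-1}=\infty$: the gains are $(a+\nu_i(n))^{-\alpha}$ for some $a$, and $\sum_kf(\delta_k)=\infty$.*

By (a), the power $n^\alpha$ in Corollary 1 is exact. By (b), the summand in (3) cannot be replaced by any nondecreasing function of larger order at zero. By (c), restricting to power-law gains could lower the exponent by at most one.

## 5 Conclusion and Future Work

Given a fixed target, CElo is stable under every schedule and consistent under a connectivity condition of optimal order. Condition (3) is sharp as a general guarantee, but we do not claim that it is necessary for each individual schedule. For pure power-law gains and $N\ge4$, we locate the best exponent only within $[\ell-1,\ell]$. Our constants grow rapidly with $N$. Misspecified models in which matchmaking moves the target lie outside A2.

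## References

- Anonymous (2026). Convergent Elo: Online pairwise evaluation as estimation. Under review at ICLR 2027.
- M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- V. S. Borkar (1998). Asynchronous stochastic approximations. *SIAM J. Control Optim.* 36(3).
- E. De Giorgi (1957). Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*.
- A. Dembo, R. Huang and T. Zheng (2017). Random walks among time increasing conductances: heat kernel estimates. arXiv:1705.07534.
- L. Gąsieniec, Ł. Kuszner, P. Spirakis and G. Stachowiak (2026). Cooling noisy population protocols: Vanishing-gain averaging and localisation under persistent errors. arXiv:2611.26266.
- J. M. Hendrickx and J. N. Tsitsiklis (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58(1).
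- S. Martin and A. Girard (2013). Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights. *SIAM J. Control Optim.* 51(3).
- N. Moumeni (2024). Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities. arXiv:2404.11432.
- W. Nozawa (2026). Variance scaling of Elo ratings under rating-based matching. arXiv:2612.36369.
- S. Olesker-Taylor and L. Zanetti (2024). An analysis of Elo rating systems via Markov chains. *NeurIPS* 37.
- S. Tang, Y. Wang and C. Jin (2025). Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985.
- D. Williams (1991). *Probability with Martingales*. Cambridge University Press.
- H. Yu, Y. Wan and R. S. Sutton (2026). Asynchronous stochastic approximation with applications to average-reward reinforcement learning. *SIAM J. Control Optim.* 64(3).

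## A Statements and Proofs

Write $x(n)=R_n-z$. An interval $[s,t]$ comprises the states $s,\dots,t$ and the matches $s+1,\dots,t$. A match *crosses* $S\subseteq V$ if exactly one of its members is in $S$. Let $\chi_S(s,t)$ count such matches in $[s,t]$.

### A.1 Noise across a cut

Put $\xi_n^S=(Y_n-F(m_{E_n}^\top z))\,\mathbf 1_S^\top m_{E_n}$. If match $n+1$ does not cross $S$, then $\mathbf 1_S^\top U_{n+1}=\xi^S_{n+1}=0$. If it is between $i\in S$ and $j\notin S$, then

$$\mathbf 1_S^\top U_{n+1}=\xi_{n+1}^S-\varphi_{ij}(x_i(n)-x_j(n)),\qquad \varphi_{ij}(u):=F(z_i-z_j+u)-F(z_i-z_j).\tag{5}$$

Each $\varphi_{ij}$ is increasing, $1$-Lipschitz and bounded in absolute value by $1$. Define $\gamma\in(0,1/8]$ by $2\gamma=\min\{F'(u):|u|\le1+\operatorname{osc}z\}$. Then $\varphi_{ij}(u)\ge2\gamma\min(u,1)$ for $u\ge0$.

**Lemma 1 (Noise bound).** *Under A2, the bound*

$$\Big|\sum_{s<n\le t}\xi_n^S\Big|\le K\sqrt{\chi_S(s,t)\log(2+\chi_S(0,t))}\qquad\text{for all }S\text{ and }s<t\tag{6}$$

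*fails with probability at most $2^{N+1}\sum_{k\ge1}k(2+k)^{-K^2/2}$. Hence it holds almost surely for some finite $K$.*

*Proof.* Fix $S$. Let $T_k$ be the time of the $k$th crossing, with $T_0=0$, and put $Z_k=\xi^S_{T_k}\mathbf 1\{T_k<\infty\}$. For $G\in\mathcal F_{T_{k-1}}$,

$$Z_k\mathbf 1_G=\sum_n\xi_n^S\,\mathbf 1_{G\cap\{T_{k-1}<n\le T_k\}}.$$

The $n$th indicator is $\mathcal F_{n-1}$-measurable, and at most one term is nonzero. By A2 and dominated convergence, $\mathbb E[Z_k\mathbf 1_G]=0$. So $(Z_k)$ is a martingale difference sequence bounded by $1$. Azuma's inequality gives

$$\mathbb P\big(|Z_{j+1}+\dots+Z_k|>K\sqrt{(k-j)\log(2+k)}\big)\le2(2+k)^{-K^2/2}.$$

Sum over $0\le j<k$ and over $S$. □

The rest of the argument is deterministic. Fix a path satisfying (6). In Lemmas 2–6, positive constants $C,c$ depend only on $N,K,z$.

Replacing $(R,z,Y)$ by $(-R,-z,1-Y)$ preserves (1) and (6). Every upper bound below therefore has a matching lower bound, which we use without further comment.

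### A.2 A penalised energy

Set $B=3(4N)^N$.

**Lemma 2 (Separating penalty).** *Let $A\subseteq V$ and let $\omega_i>0$ for $i\in A$. Write $\omega(S)=\sum_{i\in S}\omega_i$. There is a function $g$ on the subsets of $A$, with $0\le g(S)\le(B-3)\omega(S)$, whose marginals*

$$d_i(S):=\frac{g(S\cup\{i\})-g(S\setminus\{i\})}{\omega_i}$$

*satisfy $|d_i(S)|\le B-3$, and $d_i(S)-d_j(S)\ge4$ whenever $i\in S$ and $j\in A\setminus S$.*

*Proof.* Label $A$ as $1,\dots,|A|$ in nondecreasing order of $\omega_i$, and let $[k]=\{1,\dots,k\}$. Define

$$g(S)=\sum_{k=1}^{|A|}(4N)^k\,\frac{\omega([k]\cap S)\,\omega([k]\setminus S)}{\omega([k])}.$$

Direct subtraction gives

$$d_i(S)=\sum_{k\ge i}(4N)^k\,\frac{\omega([k]\setminus S)-\omega([k]\cap S)\pm\omega_i}{\omega([k])},$$

with the plus sign exactly when $i\in S$. Each fraction lies in $[-1,1]$, and $\sum_k(4N)^k\le B-3$. This proves the size bounds.

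Let $i\in S$, $j\in A\setminus S$ and $h=\max(i,j)\ge2$. In $d_i-d_j$, each $k\ge h$ contributes $(4N)^k(\omega_i+\omega_j)/\omega([k])>0$. For $k=h$ this is at least $(4N)^h/N$. Each $k<h$ contributes at least $-(4N)^k$. Hence $d_i-d_j\ge4(4N)^{h-1}-2(4N)^{h-1}\ge4$. □

For a nonempty $A\subseteq V$, an interval $[s,t]$ and numbers $\eta\in(0,1]$, $J\ge0$, we use the condition

$$\mu:=\eta\min_{i\in A}w_i(s)\ \ge\ \frac{K^2}{4\gamma\eta}\log\Big(2+\sum_{i\in A}\nu_i(t)\Big)+2J+2.\tag{7}$$

It passes to nonempty subsets of $A$ and to subintervals.

Call $[s,t]$ an *epoch* if $w_i(n)\le(1+\frac1{2B})w_i(s)$ for all $i\in A$ and $s\le n<t$. Greedy splitting divides any interval into at most $CQ$ epochs, where

$$Q=1+\sum_{i\in A}\log\frac{w_i(t)}{w_i(s)}.$$

On an epoch with $s<t$, let $\hat w_i(n)=w_i(\min(n,t-1))$, and take $g$ from Lemma 2 with $\omega_i=w_i(s)$. Given real levels $b_n$, define

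$$H_S(n)=\sum_{i\in S}\hat w_i(n)(x_i(n)-b_n)-\eta g(S),\qquad H(n)=\max_{S\subseteq A}H_S(n).$$

By (1), for $s\le n<t$,

$$H_S(n+1)-H_S(n)=\mathbf 1_S^\top U_{n+1}+\sum_{i\in S}\sigma_i(n),\tag{8}$$

where

$$\sigma_i(n)=(\hat w_i(n+1)-\hat w_i(n))(x_i(n+1)-b_n)-\hat w_i(n+1)(b_{n+1}-b_n).$$

If match $n+1$ is between $i,j\in A$ with $x_i(n)\ge b_n+B\eta$ and $x_j(n)\le b_n-B\eta$, put $D_{n+1}=\min(1,x_i(n)-x_j(n))$. Otherwise put $D_{n+1}=0$.

Call match $n+1$ *exceptional* if it pairs a member of $A$ with some $j\notin A$ for which $x_j(n)>b_n-B\eta$.

**Lemma 3 (Energy inequality).** *Suppose that an epoch $[s,t]$ satisfies (7) and has at most $J$ exceptional matches. For every $t'\in[s,t]$,*

$$H(t')+\gamma\sum_{s<n\le t'}D_n\le H(s)+\mu+\sum_{s\le n<t'}\sum_{i\in A}\sigma_i(n)_+.$$

*Proof.* Call $S$ *good at $n$* if $H_S(n)\ge H(n)-\mu$. Compare a good $S$ with $S\setminus\{i\}$ and with $S\cup\{j\}$. Since $\mu/\hat w_i(n)\le\eta$ and $1-\frac1{2B}\le w_i(s)/\hat w_i(n)\le1$ on $A$, we obtain

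$$x_i(n)-b_n\ge\eta\big(d_i(S)-\tfrac32\big)\quad(i\in S),\qquad x_j(n)-b_n\le\eta\big(d_j(S)+\tfrac32\big)\quad(j\in A\setminus S).$$

By Lemma 2, this has two consequences. If match $n+1$ is not exceptional and pairs $i\in S$ with $j\notin S$, then $x_i(n)-x_j(n)\ge\eta$. Also, if $D_{n+1}>0$, then the match crosses $S$. So when $S$ is good at $n$ and match $n+1$ is not exceptional, (5) gives

$$\mathbf 1_S^\top U_{n+1}+\gamma D_{n+1}\le\xi^S_{n+1}-\gamma\eta\,\chi_S(n,n+1).\tag{9}$$

For any set and any match, (9) holds after adding $2$ to its right side.

Take $v\in(s,t']$ and a set $S$ attaining $H(v)$. Let $u$ be the last time in $[s,v)$ at which $S$ is not good, or $u=s$ if there is none. Then (9) holds for all but at most $J+1$ matches of $[u,v]$. By (6) and the AM–GM inequality,

$$\sum_{u<n\le v}\xi_n^S-\gamma\eta\,\chi_S(u,v)\le\frac{K^2}{4\gamma\eta}\log(2+\chi_S(0,v)).\tag{10}$$

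Since $\chi_S(0,v)\le\sum_{i\in A}\nu_i(t)$, summing (8) and using (7) gives

$$H(v)+\gamma\sum_{u<n\le v}D_n\le H_S(u)+\mu+\sum_{u\le n<v}\sum_{i\in A}\sigma_i(n)_+.$$

If $u>s$, then $H_S(u)+\mu<H(u)$. If $u=s$, then $H_S(u)+\mu\le H(s)+\mu$. Start from $v=t'$, repeat with $u$ in place of $v$ until reaching $s$, and add the inequalities. □

### A.3 Local estimates

**Lemma 4 (Local maximum principle).** *Assume (7) and $\max_{i\in A}x_i(s)\le v$. Suppose that in all but at most $J$ of the matches in $[s,t]$ crossing $A$, the member outside $A$ has pre-match error at most $v$. Then*

$$x_i(n)\le v+C_1\eta Q\qquad(i\in A,\ s\le n\le t),$$

*where $C_1\ge B$ depends only on $N$.*

*Proof.* It suffices to prove the bound $v+(2B+N)\eta$ on one epoch and then iterate over epochs. Set

$$b_s=v+B\eta,\qquad b_{n+1}=b_n+B\eta\sum_{i\in A}\Big(1-\frac{\hat w_i(n)}{\hat w_i(n+1)}\Big).$$

Then $b_t\le b_s+N\eta/2$, at most $J$ matches are exceptional, and $H(s)=0$.

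Suppose inductively that $H(n)\le\mu$ and that all $\sigma_i$ before time $n$ are nonpositive. From $H_{\{i\}}(n)\le\mu$ we get $x_i(n)-b_n\le(B-2)\eta$. One match moves $x_i$ by at most $1/w_i(s)\le\eta$, so $x_i(n+1)-b_n\le B\eta$. The choice of $b_{n+1}$ now gives $\sigma_i(n)\le0$, and Lemma 3 gives $H(n+1)\le\mu$. Thus $x_i(n)\le b_n+(B-2)\eta$ throughout the epoch. □

**Lemma 5 (Flow across a level).** *Assume (7) with $A=V$ and $J=0$, and use a constant level $b$. Suppose that on $[s,t]$ all weights are at most $M$ and all errors are at most $b+h$, where $h\ge0$. Then*

$$\sum_{s<n\le t}D_n\le CM(h+\eta Q).$$

*Proof.* Let $\Psi(n)=\sum_iw_i(n)(x_i(n)-b)_+$. On an epoch $[u,v]$ we have $H(u)\le\Psi(u)$, $\mu\le\eta M$ and $\sigma_i(n)_+\le h(\hat w_i(n+1)-\hat w_i(n))$. Taking $S=\{i:x_i(v)>b\}$ shows that

$$H(v)\ge\Psi(v)-h\sum_i(w_i(v)-\hat w_i(v))-\eta BNM.$$

Lemma 3 therefore gives

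$$\gamma\sum_{u<n\le v}D_n\le\Psi(u)-\Psi(v)+h\sum_i(w_i(v)-w_i(u))+C\eta M.$$

Sum over the epochs and use $\Psi(s)\le h\sum_iw_i(s)$. □

**Lemma 6 (Decay of oscillation).** *Assume (7) with $A=V$ and $J=0$. Suppose that all weights on $[s,t]$ are at most $M$, and that $[s,t]$ contains at least $\delta M$ rounds, where $0<\delta\le1$. Then*

$$\operatorname{osc}x(t)\le\operatorname{osc}x(s)-c\,\delta^\ell\min(1,\operatorname{osc}x(s))+C\eta Q.$$

*Proof.* Put $\zeta=C_1\eta Q$, $v^+=\max_ix_i(s)$ and $v^-=\min_ix_i(s)$. By Lemma 4, all errors stay in $[v^--\zeta,v^++\zeta]$. For a constant $c_0\le1/8$ to be chosen, let

$$\tau_r=\tfrac12(c_0\delta)^{\ell-r}\min(1,v^+-v^-),\qquad0\le r\le\ell.$$

We show that $\operatorname{osc}x(t)\le v^+-v^--\tau_0+6\zeta$. This is immediate if $\tau_0<4\zeta$. It also holds if the maximum ever falls below $v^+-\tau_0$ or the minimum ever exceeds $v^-+\tau_0$, by Lemma 4 applied from that time. Suppose that none of these happens.

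Consider the $2\ell$ disjoint open intervals

$$(v^+-\tau_{r+1},\,v^+-\tau_r),\qquad(v^-+\tau_r,\,v^-+\tau_{r+1}),\qquad0\le r<\ell.$$

At the start of each round, the largest and smallest errors lie outside all of them. Since $N-2<2\ell$, one interval contains no error. So some fixed interval is empty at the start of at least $\delta M/(2\ell)$ rounds. By symmetry, let it be $(v^+-\tau_{r+1},v^+-\tau_r)$.

In such a round, let $S$ be the set of participants who start above this interval. It is nonempty and proper, so some match of the round crosses it. Apply Lemma 4 to $V\setminus S$, and its lower version to $S$, up to the first such match. Just before that match, its members $i\in S$ and $j\notin S$ satisfy

$$x_i\ge v^+-\tau_r-\zeta,\qquad x_j\le v^+-\tau_{r+1}+\zeta.$$

Take $b=v^+-2\tau_r$. Since $B\eta\le\zeta\le\tau_r/4$ and $8\tau_r\le\tau_{r+1}\le1/2$, this match has $D\ge\tau_{r+1}/2$. Lemma 5 with $h=3\tau_r$ yields

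$$\frac{\delta M}{2\ell}\cdot\frac{\tau_{r+1}}2\le CM\tau_r=Cc_0\,\delta M\tau_{r+1}.$$

Here $C$ does not depend on $c_0$, so a small $c_0$ gives a contradiction. □

### A.4 Stability and convergence

The error in Lemma 4 grows with the largest match count in $A$. The next result removes this dependence. In this subsection, constants may also depend on $\kappa$.

**Lemma 7 (Global maximum principle).** *Let $L$ be a sufficiently large integer and let $A\subseteq V$ be nonempty. Suppose that $\nu_i(s)\ge L$ for all $i\in A$, and that $\chi_A(s,t)\le L^{\kappa/4}$. Then*

$$\max_{i\in A}x_i(t)\le\max_{i\in A}x_i(s)+CL^{-\kappa/5}.$$

*Proof.* We use induction on $|A|$. First split $[s,t]$ at the times when $\min_{i\in A}\nu_i$ reaches $2L,4L,\dots$. The successive pieces satisfy the hypotheses with $2^rL$ in place of $L$, and the claimed errors sum geometrically. We may therefore assume that $\nu_{i^*}(t)\le2L$ for some $i^*\in A$.

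Let $p=\lceil8/\kappa\rceil$ and $L_r=(2L)^{p^r}$ for $0\le r\le N$. Split again whenever a count in $A$ first reaches one of these values. There are at most $N(N+1)+1$ pieces, so it suffices to treat one piece $[u,v]$.

On this piece each count in $A$ stays within one of the ranges

$$[0,L_0],\ [L_0,L_1],\ \dots,\ [L_{N-1},L_N],\ [L_N,\infty).$$

Assign each member of $A$ to such a range, with $i^*$ assigned to the first. One of the $N$ middle ranges, say $[L_r,L_{r+1}]$, receives nobody. This partitions $A$ into a set $A_1\ni i^*$ with counts at most $L_r$ and a set $A_2$ with counts at least $L_{r+1}$.

For large $L$, the number of matches in the piece crossing $A_2$ is at most

$$NL_r+L^{\kappa/4}\le L_r^2\le L_{r+1}^{\kappa/4}.$$

Since $|A_2|<|A|$, the induction hypothesis bounds the errors in $A_2$, throughout the piece, by

$$\bar v:=\max_{i\in A}x_i(u)+CL^{-\kappa/5}.$$

This step is vacuous if $A_2$ is empty, as it is when $|A|=1$.

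Now apply Lemma 4 to $A_1$ with level $\bar v$, $\eta=L^{-\kappa/4}$ and $J=L^{\kappa/4}$. Counts and weights in $A_1$ are bounded by a fixed power of $L$, so $Q=O(\log L)$. The left side of (7) is at least $\kappa L^{3\kappa/4}$ and the right side is $O(L^{\kappa/4}\log L)$. Thus (7) holds for large $L$, and the errors in $A_1$ stay below $\bar v+CL^{-\kappa/4}\log L$. □

*Proof of Theorem 1.* (i) Let $A$ be the set of participants who play infinitely often. Eventually no other participant plays, and $\min_{i\in A}\nu_i(s)\to\infty$. Lemma 7 gives

$$\sup_{t\ge s}\max_{i\in A}x_i(t)\le\max_{i\in A}x_i(s)+o(1)\qquad(s\to\infty),$$

and the corresponding lower bound for the minimum. Both extremes are therefore bounded, and each has equal upper and lower limits. The coordinates outside $A$ are eventually constant, so (i) follows.

(ii) By (i), $\operatorname{osc}x(n)$ has a limit $\Delta$, and it suffices to show that $\Delta=0$. Suppose that $\Delta>0$.

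Put $u_k=2^{-k}(\rho(t_k)-\rho(t_{k-1}))$, so that $\delta_k=\delta_{k-1}/2+u_k$. By Young's convolution inequality, $\sum_ku_k^\ell<\infty$ would contradict (3). Indices with $u_k<2^{-k/2}$ contribute a finite amount. So for $I=\{k:u_k\ge2^{-k/2}\}$,

$$\sum_{k\in I}\min(1,u_k)^\ell=\infty.\tag{11}$$

For large $k\in I$, let $s_k$ be the time at which the $\lfloor2^ku_k/2\rfloor$th round ending after $t_{k-1}$ is completed. Then $[s_k,t_k]$ contains at least $2^ku_k/2$ rounds. Everyone plays in every round, so $\nu_i(s_k)\ge2^{k/2}/4$ for all $i$.

By A1, on this interval the weights are at least $c2^{\kappa k/2}$, while $Q$ and the logarithm in (7) are $O(k)$. Hence (7) holds with $A=V$, $J=0$ and $\eta=2^{-\kappa k/8}$. Lemma 6 with $M=2^k$ and $\delta=\min(1,u_k)/2$ gives

$$\operatorname{osc}x(t_k)\le\operatorname{osc}x(s_k)-c\min(1,u_k)^\ell\min(1,\Delta/2)+Ck2^{-\kappa k/8}.$$

If $k'$ is the next element of $I$, then $s_{k'}\ge t_k$, and Lemma 7 gives

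$$\operatorname{osc}x(s_{k'})\le\operatorname{osc}x(t_k)+C2^{-\kappa k/10}.$$

Both error terms are summable. By (11), the oscillation eventually becomes negative, which is impossible. □

*Proof of Corollary 1.* We have $\max_iw_i(n)\le C_2n^\alpha$ for $n\ge1$ and some $C_2$. With $k(n)=\lceil\log_2(C_2n^\alpha)\rceil$, it follows that $\rho(n)/n^\alpha\le2C_2\delta_{k(n)}$. The sum of $1/n$ over each set $\{n:k(n)=k\}$ is bounded uniformly in $k$, so the stated condition implies (3).

If $\rho(n)\ge cn^\alpha$, the terms between $n$ and $2n$ contribute at least a fixed positive constant. This proves the claim about the upper limit.

Finally, assume (4). Let $G_n$ be the event that match $n$ joins two components of the graph of the current unfinished round. Then $\mathbb P(G_n\mid\mathcal F_{n-1})\ge\varepsilon n^{\alpha-1}$. Lévy's conditional Borel–Cantelli lemma (Williams, 1991, §12.15) states that $\sum_{k\le n}\mathbf 1_{G_k}$ is almost surely asymptotic to $\sum_{k\le n}\mathbb P(G_k\mid\mathcal F_{k-1})$ when the latter diverges. A round ends after exactly $N-1$ such events, so $\liminf_n\rho(n)/n^\alpha>0$. □

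*Proof of Corollary 2.* Let $r(n)$ denote the claimed rate, and allow constants to depend on the path. Convergence holds by Corollary 1, and $cn^\beta\le\nu_i(n)\le n$ for large $n$.

On $[\lfloor n/2\rfloor,n]$, condition (7) holds with $A=V$, $J=0$ and $\eta=Cn^{-\alpha\beta/2}\sqrt{\log n}$. There, $\eta Q=O(r(n))$ and all weights are at most $M=C_2n^\alpha$. Split this interval into at least $cn^{\beta-\alpha}$ pieces, each containing at least $M$ rounds. The oscillation is eventually at most $1$, so iterating Lemma 6 with $\delta=1$ gives

$$\operatorname{osc}x(n)\le(1-c)^{cn^{\beta-\alpha}}+Cr(n)=O(r(n)).$$

Apply Lemma 4 on the intervals $[2^jn,2^{j+1}n]$, $j\ge0$. As $\sum_jr(2^jn)=O(r(n))$, we obtain

$$\min_ix_i(n)-Cr(n)\le C_\infty\le\max_ix_i(n)+Cr(n).$$

This proves the rate. Under i.i.d. matchmaking with connected support, round lengths are i.i.d. with finite mean. Then $\rho(n)/n$ has a positive limit, and we may take $\beta=1$. □

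### A.5 Schedules on which CElo is inconsistent

*Proof of Theorem 2.* Take $z=\theta$. The errors start at $0$ on the *left half* $\{1,\dots,\ell\}$ and at $1$ on the *right half*. By Lemma 1, there is a $K$ depending only on $N$ such that (6) has probability at least $1/2$ for every schedule. We work on this event.

Let $P=\lceil3/\alpha\rceil$, and let $a$ be a large integer. Constants below do not depend on $a$. Fix $0<\epsilon\le\alpha/4$. For large $L$, Lemma 4 with $\eta=L^{-\epsilon}$ gives the following.

> (†) Suppose that on an interval all weights are at least $L^\alpha$, all weights and counts are at most $L^{P+1}$, and at most $L^{\alpha-\epsilon}/8$ matches cross $A$. Then the maximum error in $A$ rises, and the minimum falls, by at most $CL^{-\epsilon}\log L$.

**Part (a).** Use the path $1,2,\dots,N$. Play the edge $(\ell,\ell+1)$ whenever $a+n=\lceil k^{1/\beta}\rceil$ for some integer $k$. At all other times, cycle through the remaining edges.

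For large $a$, the special times are at least $N$ apart, so $\liminf_n\rho(n)/n^\beta>0$. Each half has at least two members, so $a+\nu_i(n)\ge(a+n)/(2N)$.

On the interval $2^ra\le a+n\le2^{r+1}a$, put $L=2^ra/(2N)$. Only $O(L^\beta)$ matches join the halves. Apply (†) to each half with $\epsilon=\min(\alpha/4,(\alpha-\beta)/2)$. For large $a$, the errors in (†) sum over $r\ge0$ to at most $1/4$. The halves therefore stay at least $1/2$ apart.

**Parts (b) and (c): the schedule.** Put $h=1$ in (b), $h=2$ in (c), and $d=\ell-h+1$. Call the first $h$ and last $h$ participants *anchors*. Set $L_1=a$ and $L_{k+1}=L_k^P$.

Since $f(\delta)/\delta^d$ is unbounded near zero, there are $\varepsilon_k\in[0,1/2]$ with $\sum_k\varepsilon_k^d$ as small as we wish and $\sum_kf(\varepsilon_k/24)=\infty$. Indeed, given a small $\varepsilon>0$, choose for each $r\ge1$ a $\delta>0$ with $\delta^d\le\varepsilon2^{-r}$ and $f(\delta)\ge2^r\delta^d/\varepsilon$, and list $24\delta$ exactly $\lceil\varepsilon2^{-r}\delta^{-d}\rceil$ times. By inserting zeros, we also arrange that $\varepsilon_kL_k^\alpha\ge4$ whenever $\varepsilon_k>0$.

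A *sweep* of a path plays each of its edges once. With $L=L_k$, stage $k$ has four phases.

1. Sweep the whole path $\lfloor\varepsilon_kL^\alpha\rfloor$ times.
2. In (c) only, play $(1,2)$ and $(N-1,N)$, each $L^P$ times.
3. Each non-anchor in turn plays $L^2$ matches. The opponent is $1$ for the left half and $N$ for the right half.
4. Sweep each half $L^P$ times.

By induction, $a+\nu_i\in[L,4L]$ at the start of the stage, and $a+\nu_i\le6L$ after phase 1.

In (c), the weights are $(a+\nu_i)^\alpha$. In (b), each weight starts the stage at $L^\alpha$ and jumps once, to $L^{\alpha P}$. An anchor's weight jumps after its last match before phase 3, and any other weight jumps after its owner's last match of the stage. (If phase 1 is empty, an anchor's jump thus coincides with its last match of the previous stage. We treat that jump as occurring at the start of the present stage, which changes no update.) In either accounting, counts and weights in stage $k\ge2$ lie between fixed positive powers of $L_k$, so A1 holds.

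Suppose that $\varepsilon_k>0$. In both cases, all but the last sweep of phase 1 finish while every weight is at most $(6L)^\alpha$. So $\delta_j\ge\varepsilon_k/24$ for $j=\lceil\alpha\log_2(6L)\rceil$. These indices are distinct, and hence $\sum_jf(\delta_j)=\infty$.

**Parts (b) and (c): the errors.** Suppose that stage $k$ starts with every error within $u\le1/4$ of its initial value. We claim that it ends with every error within

$$u+C\varepsilon_k^d+C/\log L\tag{12}$$

of its initial value.

Let $\zeta=CL^{-\alpha/4}\log L$, with $C$ sufficiently large. By (†) for $V$, all errors stay in $[-u-\zeta,1+u+\zeta]$ during the stage. It remains to bound the left half from above; the argument for the right half is its mirror image. We use Abel's inequality: if $\lambda_1\ge\lambda_2\ge\dots>0$ and all partial sums of $(y_r)$ are at most $W\ge0$, then $\sum_r\lambda_ry_r\le\lambda_1W$.

*Phase 1.* Let $X_i$ be the maximum of $(x_j-u)_+$ over this phase and over $j\le i$. Then $X_{\ell+1}\le2$. For $j\le i\le\ell$, follow $x_j$ from the last time at which it was at most $u$.

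The first step is at most $L^{-\alpha}$. At each later step, the drift in (5) with $S=\{j\}$ is at most $X_{i+1}$. There are at most $2\varepsilon_kL^\alpha$ steps, each with gain at most $L^{-\alpha}$. By (6) and Abel's inequality, the noise contributes $O(L^{-\alpha/2}\sqrt{\log L})$. Hence $X_i\le2\varepsilon_kX_{i+1}+\zeta$. Iterating from $i=\ell$ down to $i=h$ gives

$$X_h\le2(2\varepsilon_k)^d+N\zeta.$$

*Phases 2 and 3.* In phase 2, apply (†) to $\{1,2\}$. In phase 3, participant $1$ moves by at most $NL^2L^{-\alpha P}\le N/L$. So through both phases the left anchors stay below

$$v:=u+C\varepsilon_k^d+C\zeta.$$

Let $j$ be a left non-anchor, and put $\eta=8/(\gamma\log L)\le1$. Its gains in phase 3 are at most $L^{-\alpha}$, and their sum is at least $\sum_{0\le r<L^2}(6L+r)^{-1}\ge\frac12\log L$. Suppose that $x_j>v+\eta$ throughout its $L^2$ matches. By (5), (10) and Abel's inequality, its total displacement is at most

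$$-\tfrac12\gamma\eta\log L+CL^{-\alpha}\eta^{-1}\log L=-4+o(1).$$

This is impossible, since all errors lie in $[-1,2]$. So $x_j\le v+\eta$ at some point. By (†) for $\{1,j\}$, it finishes these matches at or below $v+\eta+\zeta$.

*Phase 4.* By (†) for the left half, the maximum there rises by at most $\zeta$. This proves (12).

Finally, $\sum_k1/\log L_k\le2/\log a$. Choose $\sum_k\varepsilon_k^d$ small and $a$ large, so that the increments in (12) total at most $1/4$. Every stage then starts with oscillation at least $1/2$. The oscillation converges by Theorem 1(i), so its limit is at least $1/2$. □
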